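# A Prior-Independent Planning Horizon and an Approximation Scheme for Bayesian Inventory Management When the Substitution Probability Is Bounded Away from Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer stocks a nonperishable product with zero lead time. She knows neither the demand distribution nor the probability $p$ that a customer who meets a stockout accepts a substitute. She observes sales of the product and of the substitute, but not lost sales. Chen and Plambeck (2008) formulated this Bayesian dynamic program and left efficient computation open. We assume that $p\ge p_0>0$, fix $p_0$ and the cost parameters, and measure performance by expected overage and underage cost.

We prove that pretending all parameter uncertainty ends after $n$ periods understates the optimal cost by a factor of at most $1+O(n^{-1/2})$. The bound is uniform over priors, horizons, and discrete demand distributions with finite mean, and its order is sharp. For finite priors given by probability tables, it yields a deterministic approximation scheme whose running time is polynomial in the input length and the horizon. The proof constructs a prior-free learning policy whose excess cost is proportional to the full-information cost, with no bound on demand.

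We also prove that the worst-case ratio of the optimal costs with unobserved and observed lost sales is of order exactly $1/p_0$. Without substitution, both this ratio and the error of the $n$-period approximation are unbounded.

*Key words:* Bayesian inventory management; unobserved lost sales; substitution probability; planning horizon; approximation scheme

## 1. Introduction

Consider a retailer introducing a product whose leftover units stay on the shelf. A large order shows her more of the demand distribution, but she may hold the surplus for a long time. A small order shows her customers choosing the substitute, but not how many others walked away. The optimal order weighs these effects over all future histories. This paper asks how much of that future she needs to examine, and how much it can cost her not to see lost sales.

Scarf (1959) and Azoury (1985) make the Bayesian problem tractable when demand is observed and the prior is conjugate. For a perishable product with unobserved lost sales, Harpaz et al. (1982), Lariviere and Porteus (1999), and Ding et al. (2002) show that one should stock more than the myopic level. Chen and Plambeck (2008) add carry-over and an unknown substitution probability, and find that the optimal level can lie on either side of the myopic level. They leave efficient computation to future work. Chen (2010) develops bounds and heuristics, Bisi et al. (2011) and Besbes et al. (2022) analyze Weibull demand, and Luo et al. (2023) study learning about buy-up substitution. We know of no polynomial-time approximation scheme for the model of Chen and Plambeck. The factor-two guarantee of Levi et al. (2007a) allows general demand processes, but requires that orders not affect what is observed.

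A second literature dispenses with the prior. Huh and Rusmevichientong (2009) bound regret under censored demand, Chen and Chao (2020) treat unknown substitution among several products, and Lim et al. (2024) treat hidden backorders. Kumar and Mouchtaki (2026) and Qin et al. (2026) give sharp results for offline censored data. These guarantees are additive and typically presume a known range for demand or inventory. They do not give an approximation ratio, because the optimal cost can be arbitrarily small compared with that range. Levi et al. (2007b) and Besbes and Mouchtaki (2023) obtain relative guarantees without a range, but from uncensored samples that cost nothing to collect.

We keep censoring, carry-over, and an arbitrary joint prior, and assume that $p\ge p_0>0$. With $p_0$ and the cost parameters fixed, we obtain three results on expected overage and underage cost.

The first is a planning horizon. Let $V$ be the optimal cost, and $V_n$ the optimal cost if the unknown parameters are revealed after period $n$. The worst case of $V/V_n-1$ is of order $n^{-1/2}$ (Theorem 1). This kind of lower bound is an information relaxation (Brown et al. 2010), and Farias and Gutin (2022) use it for bandits. Our contribution is its accuracy, uniformly over priors and horizons.

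The second is computational. For finite priors given by probability tables, a policy with cost at most $(1+\varepsilon)V$ can be computed in time polynomial in the input length and the horizon, for each fixed $\varepsilon$ (Theorem 2). The myopic policy has no bounded ratio in this setting.

The third compares the optimal costs $V^U$ and $V^O$ with unobserved and observed lost sales. Their worst-case ratio is of order $1/p_0$ (Theorem 3). Table 1 shows that the assumption on $p$ cannot simply be dropped.

**Table 1. Worst Cases over Priors, Horizons, and Discount Factors**

| | $p\ge p_0>0$ | $p=0$ |
|---|---|---|
| $V^U/V^U_n-1$ | $\Theta(n^{-1/2})$ for fixed $p_0$ | Unbounded for every $n$ |
| $V^U/V^O$ | $\Theta(1/p_0)$ | Unbounded |

A lower bound on $p$ does not make demand observable. With Poisson demand and no stock, for example, sales identify only the product of $p$ and the demand rate. The retailer must vary her inventory level to separate the two. She must do so on a scale that she does not know, and she cannot return what she has bought. In §2 we derive the theorems from two prior-free policies. We describe those policies in §3 and analyze them in the appendix.

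## 2. Bayesian Inventory Management

### 2.1. Model

There are $N$ periods, the discount factor is $\delta\in(0,1]$, and initial inventory is zero. The unknown parameter $\omega=(F,p)$ has an arbitrary joint prior. Here $F$ is a distribution on the nonnegative integers with finite mean, and $p\in[p_0,1]$ with $p_0>0$.

Given $\omega$, the demands $D_t$ are independent with distribution $F$. Number the potential customers of each period $1,2,\ldots$. Each is *flexible*, meaning willing to accept the substitute, independently with probability $p$. The substitute is always available. At inventory level $y$, total sales would be

$$X_t(y)=\min(D_t,y)+\#\{\text{flexible } i: y<i\le D_t\}.$$

This quantity is nondecreasing in $y$ and at most $D_t$.

The manager chooses an integer level $y_t\ge0$, subject to $y_t\ge y_{t-1}-D_{t-1}$ for $t\ge2$. She then observes $X_t=X_t(y_t)$. In the observed lost-sales case she also sees $D_t$. Given $\omega$, the expected cost of a period at level $y$ is

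$$\ell(y)=hE(y-D)^++(b-mp)E(D-y)^+,\qquad h>0,\quad b>m\ge0.$$

Let $V$ be the infimum of $E\sum_{t\le N}\delta^{t-1}\ell(y_t)$ over policies. Superscripts $U$ and $O$ distinguish unobserved from observed lost sales when necessary.

This is the model of Chen and Plambeck (2008) with final inventory salvaged at cost. Their profit equals a policy-independent term minus our cost. In this correspondence, $h$ is the holding cost plus $1-\delta$ times the unit cost, $b$ is the product's margin plus the stockout penalty, and $m$ is the substitute's margin. Remark 1 covers lower salvage values.

Throughout, $C$ denotes a constant that depends only on $h,b,m,p_0$ and may change from line to line.

Write $G(x)=P(D\ge x)$ and $\alpha(p)=h/(h+b-mp)$. The function $\alpha$ is nondecreasing and Lipschitz, with $0<\alpha(0)\le\alpha(1)<1$. We have

$$\ell(y)-\ell(y-1)=(h+b-mp)\,(\alpha(p)-G(y)),\qquad E|D-y|\le\frac{\ell(y)}{\min(h,b-m)}.\tag{1}$$

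Thus $\ell$ is convex and Lipschitz, and attains its minimum $\ell^*$ at $y^*=\max\{y:G(y)\ge\alpha(p)\}$. Split the excess cost into a nondecreasing part and a nonincreasing part:

$$r^+(y)=(\ell(y)-\ell^*)\mathbf 1\{y>y^*\},\qquad r^-(y)=(\ell(y)-\ell^*)\mathbf 1\{y<y^*\}.$$

Let $S_j$ be a sum of $j$ independent demands. A manager who starts at level $y$, is then told $\omega$, and orders up to $y^*$ thereafter has expected costs

$$\kappa_1(y)=\ell(y),\qquad \kappa_t(y)=\ell^*+Er^+(y-S_{t-1})\quad(t\ge2).$$

These are nonincreasing in $t$ and at least $\ell^*$. Inventory cannot fall faster than demand. Hence every policy, even one that knows $\omega$, satisfies

$$E\ell(y_t)\ge E\kappa_{t-\tau+1}(y_\tau)\qquad(t\ge\tau).\tag{2}$$

### 2.2. The Planning Horizon

For $n\le N$, let $V_n$ be the optimal cost when $\omega$ is revealed at the end of period $n$. By (2),

$$V_n=\inf E\Big[\sum_{t\le n}\delta^{t-1}\ell(y_t)+\sum_{t=n+1}^N\delta^{t-1}\kappa_{t-n+1}(y_n)\Big].\tag{3}$$

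This is an $n$-period dynamic program with an explicit terminal cost. The next result shows that learning from sales can stand in for the revelation.

**Proposition 1.** *There is a deterministic policy $\mathcal A$, using only sales and the numbers $h,b,m,p_0$, with the following property. For every first-period level $y$, every $F$ with finite mean, every $p\ge p_0$, and every $N$,*

$$\sum_{t\le N}E\ell(y_t)\le\sum_{t\le N}\Big(1+\frac C{\sqrt t}\Big)\kappa_t(y).$$

The proof is in the appendix. Starting from $y=0$, the cost exceeds $N\ell^*$ by at most $C(\sqrt N\ell^*+ED)$. The term that grows with the horizon is proportional to $\ell^*$, however large or heavy-tailed demand may be.

The policy does not depend on $N$. Discount weights are nonnegative combinations of indicators $\mathbf 1\{t\le N'\}$, so Proposition 1 also holds with $\delta^{t-1}$ inserted on both sides.

**Theorem 1.** *Suppose that $p\ge p_0>0$. Lost sales may be observed or unobserved.*

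*(a) For every prior, $N$, $\delta$, and $n\le N$, we have $V_n\le V\le(1+C/\sqrt n)V_n$.*

*(b) There is $c>0$, depending only on $h,b,m$, such that for every $n$ some instance has $V\ge(1+c/\sqrt n)V_n>0$.*

**Proof.** The revelation can be ignored, so $V_n\le V$. Take any policy $\sigma$ with finite cost in (3), continued by ordering up to $y^*$. Let $g_t$ be its expected cost in period $t$.

For $\tau\le n$, let $\sigma_\tau$ choose $y_1,\ldots,y_\tau$ as $\sigma$ does, and run $\mathcal A$ from period $\tau$ with starting level $y_\tau$. This policy needs no revelation. Condition on $\omega$ and on the history before period $\tau$, and apply Proposition 1. Taking expectations and applying (2) to $\sigma$ gives

$$\operatorname{cost}(\sigma_\tau)\le\sum_{t\le N}\delta^{t-1}g_t+C\sum_{t=\tau}^N\frac{\delta^{t-1}g_t}{\sqrt{t-\tau+1}}.\tag{4}$$

For every $t$,

$$\frac1n\sum_{\tau\le\min(t,n)}\frac1{\sqrt{t-\tau+1}}\le\frac2{\sqrt n}.$$

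Averaging (4) shows that some $\sigma_\tau$ costs at most $1+2C/\sqrt n$ times as much as $\sigma$. Taking the infimum over $\sigma$ proves (a). Example 1 below proves (b). □

Bayesian planning is therefore needed for only $O(\varepsilon^{-2})$ periods. The prior can be discarded afterward.

**Theorem 2.** *Fix rational $h,b,m$ and $p_0>0$. Suppose that the prior has finite support, with $p\ge p_0$, and that each demand distribution is listed as a table on $\{0,\ldots,M\}$. Let all data be rational, with total length $I$. For every $\varepsilon\in(0,1)$, a deterministic algorithm computes and executes a policy with expected cost at most $(1+\varepsilon)V$ in time*

$$(M+1)^{O(\varepsilon^{-2})}\operatorname{poly}(I,N).$$

*Lost sales may be observed or unobserved.*

**Proof.** Take $n=\min(N,\lceil C/\varepsilon^2\rceil)$ with $C$ sufficiently large. Capping the levels in (3) at $M$ preserves feasibility and observations and does not increase cost. The decision tree then has $(M+1)^{O(n)}$ nodes. The terminal costs require at most $N$ convolutions for each point in the support of the prior. Backward induction gives an optimal $\sigma$ for (3), together with its costs $g_t$. Using unnormalized posterior weights keeps all numbers of polynomial length.

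If $n=N$, use $\sigma$. Otherwise use $\sigma_\tau$, where $\tau\le n$ minimizes the rational number

$$\sum_{t\ge\tau}\delta^{t-1}g_t\big/\big\lfloor\sqrt{t-\tau+1}\big\rfloor.$$

This is within a factor of two of the last sum in (4). The averaging argument gives cost at most $(1+\varepsilon)V_n\le(1+\varepsilon)V$. Finally, $\mathcal A$ runs in polynomial time, as noted in §3.1. □

### 2.3. The Value of Observing Lost Sales

Theorem 1 with $n=1$ already bounds $V^U/V^O$. A simpler policy gives the correct dependence on $p_0$.

**Proposition 2.** *There is a randomized policy $\mathcal B$, using only sales and $p_0$, such that for every first-period level $y$, every $F$ with finite mean, every $p\ge p_0$, and every $N$,*

$$\sum_{t\le N}E\ell(y_t)\le\frac{C_0}{p_0}\sum_{t\le N}\kappa_t(y).$$

*Here $C_0$ depends only on $h,b,m$.*

The proof is in the appendix.

**Theorem 3.** *For every prior with $p\ge p_0>0$, and every $N$ and $\delta$,*

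$$V^O\le V^U\le (C_0/p_0)\,V^O.$$

*The supremum of $V^U/V^O$ over these instances is at least $1/p_0$.*

**Proof.** Extra observations can be ignored, so $V^O\le V^U$. By (2),

$$V^O\ge\inf_yE\sum_{t\le N}\delta^{t-1}\kappa_t(y).$$

The discounted form of Proposition 2 bounds $V^U$ by $C_0/p_0$ times this infimum. Example 2 gives the lower bound. □

**Remark 1.** The upper bounds in Theorems 1–3 also hold when final inventory is salvaged below cost, with constants that depend on the loss per unit. The additional expected cost is at most a constant times $\delta^{N-1}E\ell(y_N)$, which settles Theorem 3. For $n<N$, the quantity (3) remains a lower bound. Under $\mathcal A$, inequality (2), Proposition 1, and $\kappa_N\le\kappa_1$ give $E\ell(y_N)\le(1+C)\sum_{t\le N}\kappa_t/\sqrt t$. The additional cost therefore only enlarges the constant in (4). For $n=N$, include it in the dynamic program.

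### 2.4. Special Examples

All three examples have $\delta=1$.

**Example 1 (the rate is sharp).** Let $p=1$, $N=2n$, $\alpha=\alpha(1)$, and $\Delta=\alpha(1-\alpha)/(8\sqrt n)$. Demand is 1 or 2. The probability that it is 2 is equally likely to be $\alpha+\Delta$ or $\alpha-\Delta$, with optimal levels 2 and 1, respectively.

The relative entropy between the two laws of all $2n$ demands is at most $16n\Delta^2/(\alpha(1-\alpha))\le1/16$. By Pinsker's inequality, their total variation distance is below $1/2$. In each period, every policy thus has $y_t\ne y^*$ with probability at least $1/4$. Such an error costs at least $(h+b-m)\Delta$.

We may take an optimal policy that never stocks more than 2, so its leftover stock is at most $1\le y^*$. If $\omega$ were revealed after period $n$, it could avoid all later errors. Hence $V-V_n\ge n(h+b-m)\Delta/4$. Always stocking 2 shows that $V_n\le2nh$. This proves Theorem 1(b).

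**Example 2 (substitution is needed).** Let $p\in[0,1]$ be known. With probability $1-w$ demand is always 1, and otherwise it is always 2. Fix $N$ and take $w>0$ so small that $(1-w)\min(h,b-m)>wbN$.

With unobserved lost sales, departing from level 1 before learning the demand costs more than keeping that level throughout. It is therefore optimal to wait for a substitute sale or for the revelation. Thus

$$V^O=w(b-mp),\qquad V_n^U=w(b-mp)\sum_{t=0}^{n-1}(1-p)^t,\qquad V^U=V_N^U.$$

For $p=p_0$, the ratio $V^U/V^O$ tends to $1/p_0$ as $N\to\infty$. For $p=0$, we have $V^U/V^O=N$ and $V^U/V^U_n=N/n$.

**Example 3 (the myopic policy).** Let $p=p_0$. With probability $w>0$ demand is always 0, and otherwise it is always 1. If $wh<(1-w)(b-mp_0)$, the myopic policy buys one unit at once and has cost $whN$. Waiting for a substitute sale costs at most $b/p_0$.

## 3. Learning Without a Prior

Both policies set targets $s_t\ge0$ and order up to them when possible. The actual levels are $y_1=s_1$ and

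$$y_t=\max(s_t,z_t),\qquad z_t=y_{t-1}-D_{t-1}.$$

### 3.1. Policy $\mathcal A$

Set

$$B=\lceil2/p_0\rceil,\qquad\beta=\min\{(1-\alpha(1))/2,\ p_0\alpha(0)/64\}.$$

Let $j_0$ be the least integer with $\beta2^{j_0}\ge3$. The policy runs epochs $j=j_0,j_0+1,\ldots$, with parameter $T=4^j$. Each epoch has a starting level $y$. For the first epoch this is the given level. For later epochs it is the actual level in the last period of the preceding epoch.

**Step 1: Find the scale.** Hold level $y$ for $\sqrt T$ periods, and put $k=\lceil\beta\sqrt T\rceil$. Let $d_+$ and $d_-$ be the $k$th largest values of $(X_t-y)^+$ and $(y-X_t)^+$, respectively. Set

$$a_0=y-d_-,\qquad u_0=y+Bd_+,\qquad L=u_0-a_0,\qquad\lambda=\frac1{2\max(L,1)}.$$

**Step 2: Narrow the interval.** Run stages $i=0,\ldots,2j$, with

$$n_i=2^i,\qquad\eta_i=T^{1/4}n_i^{-3/4}.$$

We drop the subscript $i$ in describing a stage with interval $[a,u]$. Use target $u$ for $n$ periods (the *high phase*), and then target $a$ for $n$ periods (the *low phase*).

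For $x\le u$, let $\hat G(x)$ be the fraction of high-phase periods with $X_t\ge x$. For a trial substitution probability $q\in[0,1]$, define

$$f_q(x)=(1-q\lambda)^{\min(x,u)-\min(x,a)}(1-\lambda)^{(x-u)^+},$$

$$\hat\psi(q)=\frac1n\sum_{\text{high}}f_q(X_t)-\frac1n\sum_{\text{low}}f_1(X_t).$$

Call a point $q$ of the grid $\{0,1/n,\ldots,1\}$ *plausible* if $|\hat\psi(q)|$ is within $\eta$ of its minimum over the grid. Call an integer $x\in[a,u]$ a *candidate* if, for some plausible $q$,

$$\big[x=a\ \text{ or }\ \hat G(x)\ge\alpha(q)-\eta\big]\quad\text{and}\quad\big[x=u\ \text{ or }\ \hat G(x+1)\le\alpha(q)+\eta\big].\tag{5}$$

A candidate exists: take the largest $x$ satisfying the first condition. The next interval is the smallest one containing all candidates.

The function $f_q$ uses sales at the high level to predict sales at the low level, and its prediction is unbiased when $q=p$. This is a generating-function form of Lemma A1 of Chen and Plambeck (2008). It may estimate $p$ poorly, but only when the resulting error in the inventory level costs little. The use of wider tolerances in early stages, which avoids logarithmic losses, adapts an idea from bandit algorithms (Audibert and Bubeck 2009, Auer and Ortner 2010).

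If demand and the first level are at most $M$, all levels are at most $BM$. Each test is a comparison of rational numbers, after taking fourth powers where $\eta$ appears. The policy therefore runs in time polynomial in $M$ and $N$.

### 3.2. Policy $\mathcal B$

The policy keeps a target $s_t$ and a second number $v_t\ge s_t$, with $s_1=v_1=y$. After period $t$ it sets

$$s_{t+1}=\min(X_t,v_t),\qquad v_{t+1}=\max(X_t,v_t).$$

Then, independently with probability $\rho=p_0/2$, it resets $v_{t+1}$ to $s_{t+1}$. One large sale raises only $v_t$. The target follows if a second large sale occurs before the first is forgotten.

## 4. Concluding Remarks

When the substitution probability is bounded away from zero, the number of periods that a Bayesian manager must plan depends on her cost parameters, on that bound, and on the accuracy she wants. It does not depend on the prior, the size of demand, or the length of the selling season. Substitute sales are what make this possible, because they reveal the order of magnitude of lost sales.

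Our constants are large, so Theorem 2 establishes tractability without supplying a practical algorithm. The bound $V_n$ is valid for every $n$, however, and can certify any heuristic. Theorem 2 does not cover $p=0$, where Example 2 rules out a uniform planning horizon. Priors that put a small mass near $p=0$, and substitutes with limited stock, remain to be studied.

## Appendix

Fix $\omega$. All expectations below are conditional on it. Under either policy, each level is at most the larger of $y_1$ and $B$ times the largest past demand, so expected costs are finite. Write $\kappa_t=\kappa_t(y_1)$ and $K(N)=\sum_{t\le N}\kappa_t$.

We charge future excess holding cost when units are ordered, in the spirit of Levi et al. (2007a). For a horizon $N$, define

$$\Psi_t(x)=\sum_{i=0}^{N-t}Er^+(x-S_i),\qquad Q_t=r^-(s_t)+\big(\Psi_t(s_t)-\Psi_t(z_t)\big)^+\quad(t\ge2).$$

Set $Q_1=0$, and $\Psi_t=0$ for $t>N$. Each $\Psi_t$ is nondecreasing. Also define the nondecreasing function $\phi_y(x)=(x-y)/G(x)$ for $x>y$, with $\phi_y(x)=0$ for $x\le y$.

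**Lemma A1.**

*(a) $\sum_{t\le N}E\ell(y_t)\le K(N)+\sum_{t\le N}EQ_t$.*

*(b) If $v\le y_{t-l}$ is determined before the demand of period $t-l$, then $E(\Psi_t(v)-\Psi_t(z_t))^+\le l\,Er^+(v)$.*

*(c) For integers $y,d\ge0$ and $B'\ge1$, we have $\Psi_t(y+B'd)-\Psi_t(y)\le hB'^2\phi_y(y+d)$.*

*(d) For independent demands $D,D'$, we have $E\phi_y(\min(D,D'))\le2E(D-y)^+$.*

**Proof.** (a) We have $E\Psi_t(y_t)=Er^+(y_t)+E\Psi_{t+1}(z_{t+1})$. Summing gives

$$\sum_{t\le N}Er^+(y_t)=\Psi_1(y_1)+\sum_{t=2}^NE\big(\Psi_t(s_t)-\Psi_t(z_t)\big)^+.$$

Now use $r^-(y_t)\le r^-(s_t)$ and $K(N)=N\ell^*+r^-(y_1)+\Psi_1(y_1)$.

(b) We have $z_t\ge v-D_{t-l}-\cdots-D_{t-1}$. Given $v$, put $g(i)=Er^+(v-S_i)$, which is nonnegative and nonincreasing. The conditional expectation is at most $\sum_{i=0}^{N-t}(g(i)-g(i+l))\le l\,g(0)$.

(c) We may assume $d\ge1$ and $G(y+d)>0$. The function $r^+$ has increments at most $h$ and vanishes on nonpositive integers. The difference is therefore at most

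$$hB'd\sum_{i\ge0}P\big(S_i<B'(y+d)\big).$$

The sum is at most the expected time needed to see $B'$ demands of size at least $y+d$. That time is $B'/G(y+d)$.

(d) By symmetry, the left side is at most $2E[\phi_y(D)\mathbf 1\{D'\ge D\}]=2E(D-y)^+$. □

The next two lemmas concern one epoch of $\mathcal A$, conditional on the history before it. Let $\mathcal E$ be the event that

$$G(a_0)\ge\alpha(1)\quad\text{and}\quad G(u_0+1)\le\alpha(0)/4.$$

On $\mathcal E$, we have $y^*\in[a_0,u_0]$.

**Lemma A2.** *Step 1 satisfies*

$$EL^2\le C\ell(y)^2,\qquad E[\Psi_t(u_0)-\Psi_t(y)]\le C\ell(y),\qquad P(\mathcal E^c)\le2e^{-2\beta^2\sqrt T}.$$

**Proof.** Let $d$ be the $k$th largest value of $|D_t-y|$ in Step 1, so that $L\le(B+1)d$. If $d>x$, at least $\binom k3$ triples of these values all exceed $x$. Since $k\ge\beta\sqrt T\ge3$, Markov's inequality gives

$$P(d>x)\le\frac{\binom{\sqrt T}3}{\binom k3}P(|D-y|>x)^3\le C\Big(\frac{E|D-y|}x\Big)^3.$$

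Integration and (1) give the first bound.

At least $k$ demands in Step 1 have $(D_t-y)^+\ge d_+$. Hence

$$\phi_y(y+d_+)\le\binom k2^{-1}\sum_{t<t'}\phi_y(\min(D_t,D_{t'})).$$

Lemma A1(c) and (d) give the second bound.

For the third, let $x\ge0$ be the largest integer with $G(y-x)<\alpha(1)$. If there is none, the first condition of $\mathcal E$ always holds. Otherwise its failure requires $d_-\le x$, so fewer than $\beta\sqrt T$ periods have $y-X_t>x$. Each period has this property with probability $1-G(y-x)\ge2\beta$. Hoeffding's inequality bounds the probability of failure by $e^{-2\beta^2\sqrt T}$.

Similarly, let $x\ge0$ be the largest integer with $G(y+Bx+1)>\alpha(0)/4$, if there is one. Failure of the second condition requires that $x$ exist and $d_+\le x$. Given a demand $D_t>y+Bx$, the variable $X_t-y$ is binomial with mean $\mu\ge\max(2x,p_0)$. The Paley–Zygmund inequality gives

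$$P(X_t-y>x\mid D_t)\ge\frac{\mu^2}{4(\mu+\mu^2)}\ge\frac{p_0}8.$$

Thus $P(X_t-y>x)\ge p_0\alpha(0)/32\ge2\beta$, and Hoeffding's inequality applies again. □

**Lemma A3.** *Consider a stage with interval $[a,u]$, and let $y^\circ$ be the point of $[a,u]$ nearest to $y^*$. There is a random variable $Z\ge0$, with $E[Z^4\mid\text{history before the stage}]\le C/n^2$, such that:*

*(a) if $Z\le\eta$, then $y^\circ$ is a candidate;*

*(b) on $\mathcal E$, every candidate $x$ satisfies $\ell(x)-\ell(y^\circ)\le CL(\eta+Z)$.*

**Proof.** Condition on the history before the stage, and define

$$\psi(q)=Ef_q(X_t(u))-Ef_1(X_t(a)).$$

Given $D_t$, both $f_p(X_t(u))$ and $f_1(X_t(a))$ have mean $(1-p\lambda)^{(D_t-a)^+}$. Hence $\psi(p)=0$. With $J=\min(D_t,u)-\min(D_t,a)$,

$$-\psi'(q)=\lambda E\big[J(1-q\lambda)^{J-1}(1-\lambda)^{(X_t(u)-u)^+}\big]\in[0,1/2].\tag{6}$$

Carry-over can keep the actual level above the target. In a phase with target $s$, however,

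$$0\le X_t-X_t(s)\le\min(D_t,y_t-s)=y_t-\max(s,y_t-D_t).$$

The right side telescopes over the phase. All levels in the epoch are at most $u_0$, so its sum is at most $L$. Each $f_q$ is $\lambda$-Lipschitz on the integers. Replacing $X_t$ by $X_t(s)$ in both phases therefore changes $\hat\psi$ by at most $1/n$.

Within each phase the variables $X_t(s)$ are independent and identically distributed. Let $W_1$ and $W_2$ be the supremum distances between their empirical and true distribution functions in the two phases. The Dvoretzky–Kiefer–Wolfowitz inequality states that $P(W_i>x)\le2e^{-2nx^2}$ (Massart 1990). Let $p'$ be a grid point nearest to $p$, and set

$$Z=W_1+W_2+1/n+|\psi(p')|+|\alpha(p')-\alpha(p)|.$$

The last three terms are at most $C/n$, so the moment bound holds. Each $f_q$ is monotone with values in $[0,1]$, which gives $|\hat\psi-\psi|\le W_1+W_2+1/n$. Also $|\hat G(x)-G(x)|\le W_1$ for $x\le u$.

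It follows that $|\hat\psi(p')|\le Z$. If $Z\le\eta$, then $p'$ is plausible. Moreover, either $y^\circ=a$ or $G(y^\circ)\ge\alpha(p)$, and either $y^\circ=u$ or $G(y^\circ+1)<\alpha(p)$. So $y^\circ$ satisfies (5) with $q=p'$, proving (a).

For (b), let $x\ne y^\circ$ be a candidate with plausible value $q$. Then

$$|\psi(q)|\le|\hat\psi(p')|+\eta+Z\le\eta+2Z.\tag{7}$$

If $\eta+Z>\alpha(0)/2$, the claim follows because $\ell$ is Lipschitz. Otherwise put $v=\max(x,y^\circ)>a$. By (5), or by the property of $y^\circ$ just noted, $G(v)\ge\alpha(0)/2$. On $\mathcal E$, the event $v\le D_t\le u_0$ thus has probability at least $\alpha(0)/4$.

On that event $J\ge v-a$, and the product of the two powers in (6) is at least $(1-\lambda)^L\ge1/2$. Therefore $-\psi'\ge\alpha(0)(v-a)/(16L)$ on $[0,1]$. Together with (7), this gives

$$(v-a)|q-p|\le CL(\eta+Z).\tag{8}$$

Finally, use convexity and (1), with the increment from $x-1$ to $x$ if $x>y^\circ$, and the increment from $x$ to $x+1$ if $x<y^\circ$. By (5),

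$$\ell(x)-\ell(y^\circ)\le(h+b)(v-a)\big(|\alpha(q)-\alpha(p)|+\eta+Z\big).$$

Since $\alpha$ is Lipschitz and $v-a\le L$, inequality (8) proves (b). □

**Lemma A4.** *An epoch with starting level $y$ and final target $a$ satisfies, for every horizon $N$,*

$$\sum_{t\text{ in the epoch}}EQ_t\le C\sqrt T\,E\ell(y),\qquad E\ell(a)\le\ell^*+\frac{C\,E\ell(y)}{\sqrt T}.$$

**Proof.** First condition on the history before the epoch. Let $\underline R_i$ and $R_i$ be the minimum and maximum of $\ell-\ell^*$ on $[a_i,u_i]$. On $\mathcal E$, we have $\underline R_0=0$ and $R_0\le CL$. Lemma A3 and convexity then give

$$R_{i+1}\le\underline R_i+CL(\eta_i+Z_i),\qquad\underline R_{i+1}\le\underline R_i+CLZ_i\mathbf 1\{Z_i>\eta_i\}.$$

Conditional on Step 1, we have $EZ_i\le Cn_i^{-1/2}\le C\eta_i$ and

$$\sum_iE[Z_i\mathbf 1\{Z_i>\eta_i\}]\le C\sum_i\frac1{n_i^2\eta_i^3}=CT^{-3/4}\sum_in_i^{1/4}\le CT^{-1/2}.$$

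Note that $\eta_i\ge T^{-1/2}$, $\eta_0\ge1$, and $\eta_i\le2\eta_{i+1}$. Hence the conditional mean of $R_i$ is at most $CL\eta_i$ on $\mathcal E$.

Off $\mathcal E$, use $R_i\le\ell(y)+CL$. By Lemma A2 and the Cauchy–Schwarz inequality, this event contributes at most $C\ell(y)T^{-1/2}$. Taking all expectations,

$$ER_i\le C\eta_iE\ell(y).\tag{9}$$

The last stage has $\eta_i=T^{-1/2}$, which proves the second claim.

For the first claim, apply Lemma A1(b) to four kinds of periods.

*Case 1.* In a period of Step 1, take $v=y$ and $l=1$. Then $EQ_t\le E\ell(y)$.

*Case 2.* In the first period of stage 0, the same choice and Lemma A2 give $EQ_t\le ER_0+CE\ell(y)$.

*Case 3.* In the first period of stage $i\ge1$, take $v=u_{i-1}\ge s_t$ and $l=n_{i-1}+1$. Period $t-l$ is the last high period of the preceding stage. Thus $EQ_t\le ER_i+2n_{i-1}ER_{i-1}$.

*Case 4.* In any other period of stage $i$, take $v=s_{t-1}\ge s_t$ and $l=1$. Then $EQ_t\le2ER_i$.

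The total is at most $C\sqrt TE\ell(y)+6\sum_in_iER_i$. Now use (9) and $\sum_in_i\eta_i\le C\sqrt T$. □

**Proof of Proposition 1.** Let $e_j$ be the expected value of $\ell$ at the starting level of epoch $j$, so that $e_{j_0}=\kappa_1$. Put $A_j=\sum_{i=j_0}^j2^ie_i$. The last period $t_j$ of epoch $j$ satisfies $4^j\le t_j\le7\cdot4^j$. By Lemmas A1(a) and A4, for every $N\le t_j$,

$$\sum_{t\le N}E\ell(y_t)\le K(N)+CA_j.\tag{10}$$

In each of the final $4^j$ periods of the epoch, the target is $a$ and $a\le y_{t_j}\le y_t$. Convexity gives $\ell(y_{t_j})\le\ell(a)+\ell(y_t)$. Average over these periods, and use Lemma A4 and (10) with horizon $t_j$:

$$e_{j+1}\le\ell^*+C2^{-j}e_j+4^{-j}\big(K(t_j)+CA_j\big)\le C4^{-j}\big(K(t_j)+A_j\big).$$

Consequently,

$$A_{j+1}\le(1+C2^{-j})A_j+C2^{-j}K(t_j).$$

The product $\prod_j(1+C2^{-j})$ converges, so

$$A_j\le C\kappa_1+C\sum_{i=j_0}^{j-1}2^{-i}K(t_i).$$

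Suppose that period $N$ lies in epoch $j$. Only terms $\kappa_t$ with $t<N$ occur in the last sum. The coefficient of $\kappa_t$ is at most $\sum_{i:\,t_i\ge t}2^{-i}\le2\sqrt{7/t}$. Hence $A_j\le C\sum_{t\le N}\kappa_t/\sqrt t$, and (10) completes the proof. □

**Proof of Proposition 2.** Put $\nu=E|D-y^*|$, $U_t=E(y^*-s_t)^+$, and $\Phi_t=U_t+E(y^*-v_t)^+$.

We first bound understocking. The quantity $(y^*-X_t)^+$ is at most $(y^*-D_t)^+$ plus the number of inflexible potential customers numbered in $(s_t,y^*]$. Its mean is therefore at most $\nu+(1-p)U_t$. Before any reset, the new pair of numbers is $\{X_t,v_t\}$. A reset adds at most $(y^*-s_{t+1})^+$ to the sum of their shortfalls. Thus

$$\Phi_{t+1}\le\Phi_t-pU_t+\nu+\rho U_{t+1}.$$

Sum this inequality, using $\Phi_1=2U_1$, $\Phi_{N+1}\ge\rho U_{N+1}$, and $p-\rho\ge\rho$. We obtain

$$\sum_{t\le N}Er^-(y_t)\le b\sum_{t\le N}U_t\le\frac b\rho(2U_1+N\nu).\tag{11}$$

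We next bound overstocking. Since $y_t=\max_{i\le t}(s_i-D_i-\cdots-D_{t-1})$,

$$\sum_{t\le N}Er^+(y_t)\le\sum_{t\le N}E\Psi_1(s_t).$$

If the last reset before period $t$ followed period $i$, then $v_t\le\max(D_i,\ldots,D_{t-1})$. If there was no reset, then $v_t\le\max(y_1,D_1,\ldots,D_{t-1})$. The demand $D_i$ enters this maximum with probability $(1-\rho)^{t-1-i}$, independently of all demands. Because $s_{t+1}\le\min(D_t,v_t)$,

$$E\Psi_1(s_{t+1})\le(1-\rho)^{t-1}\Psi_1(y_1)+\rho^{-1}E\Psi_1(\min(D,D')).$$

Apply Lemma A1(c) and (d) with $y=y^*$ and $B'=1$, noting that $\Psi_1(y^*)=0$. The last expectation is at most $2h\nu$. Hence

$$\sum_{t\le N}Er^+(y_t)\le(1+1/\rho)\Psi_1(y_1)+2hN\nu/\rho.\tag{12}$$

Finally, $N\ell^*$ and $\Psi_1(y_1)$ are at most $K(N)$. By (1), both $N\nu$ and $U_1\le\nu+E|D-y_1|$ are at most $2K(N)/\min(h,b-m)$. Adding $N\ell^*$ to (11) and (12) proves the result. □
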